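\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{objective}{Objective}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\Ns}{\mathcal{N}^{\sharp}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ld}{\mathcal{L}}

\title{An Averaging Proof of Synchronization for Second-Order\\
Nonlinear Systems with Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of a theorem of Abdessameud, Polushin and
Tayebi on the synchronization of second-order nonlinear agents over sampled,
delayed and lossy links. As in their theorem, each agent has a velocity tracking
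controller, communication blackouts have bounded length, and the directed graph
has a spanning tree, rooted at a leader if there are leaders. We show that, in a
moving frame, each position is an average of recent signal values, up to an error
caused by imperfect velocity tracking and estimation. A single lemma on such
averages gives the convergence of both the velocity estimates and the relative
positions. Their gain condition is also relaxed: it is enough that the two poles
set by each agent's synchronization gains are real or have real part less than
$-1$, whatever the bound on the blackouts.
\end{abstract}

\section{Introduction}

Synchronization of nonlinear agents over delayed links has been studied
extensively for networks of mechanical systems. For Lagrangian agents on directed
graphs, constant delays are treated in \cite{Nuno} and irregular delays in
\cite{APT14}. A further difficulty arises when the team must keep moving, since a
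delayed position is then out of date even in steady state.

In \cite{APT}, Abdessameud, Polushin and Tayebi propose a scheme for this problem
that uses only intermittent communication. A discrete-time consensus algorithm
estimates the team velocity, and the estimates are used to extrapolate the
received positions. Their main result, \cite[Theorem~2]{APT}, asserts
synchronization under the condition $\mu_i>1+2h^*$, where $\mu_i$ is the decay
rate of a second-order loop in agent $i$ and $h^*$ bounds the age of the received
data. Their argument combines a small-gain theorem for delayed interconnections,
Ger\v{s}gorin's theorem, a theorem on repeatedly jointly rooted graph sequences
\cite{CMA}, and the description of the kernel of a directed Laplacian. One of its
gain estimates does not hold as stated in the arXiv version; see
Remark~\ref{rem:gain}.

The closest later work known to us is \cite{APTcont}, where the same authors
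study containment control. They pass to a moving frame, split a second-order loop
with real poles into two first-order filters, and apply a small-gain argument to
obtain conditions independent of the blackout length. We borrow both changes of
variables. That result requires real poles and leaders that receive no
information, whereas \cite[Theorem~2]{APT} allows nonreal poles, leaders with
incoming links, and teams with no leader.

Two other known ideas are used here. The first is that averaging contracts the
range of the values taken over a sliding time window. This is the classical
approach to delayed first-order consensus \cite{TBA,BHOT,Moreau}; see \cite{PC}
for a recent treatment. Our Lemma~\ref{lem:avg} is a version of it. The second is
that a stable third-order filter without zeros has a nonnegative impulse response
when its slowest pole is real \cite{LF}; see also \cite{DT}. We prove the forms of
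these facts that we need.

In this paper, we prove \cite[Theorem~2]{APT} in full, for the same controller
and under the same assumptions on the tracking laws, the links and the graph. The
main observation concerns nonreal poles. If the loop is integrated over exactly
one period of its oscillation, the initial velocity drops out. When $\mu_i>1$,
what remains is an average of position-like signals over a finite window. The
averaging lemma then applies to the positions just as it does to the velocity
estimates. Apart from that lemma, the proof uses only elementary facts about
linear differential equations with constant coefficients, and none of the four
tools listed above. It also shows that the gains need not depend on $h^*$.

\section{Background}

\subsection{Graph theory}

Let $\G=(\N,\E)$ be a directed graph without self-loops on $\N=\{1,\dots,n\}$. It
is \emph{rooted at} $r$ if it contains a spanning tree directed away from $r$. In
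such a tree, each $i\ne r$ has a parent $\pi(i)$ with $(\pi(i),i)\in\E$. Fix
weights $a_{ij}>0$ for $(j,i)\in\E$, and put
\[
\N_i=\{j:(j,i)\in\E\},\qquad \kappa_i=\sum_{j\in\N_i}a_{ij},\qquad
\Ns=\{i:\N_i\neq\emptyset\}.
\]
If $\G$ is rooted at $r$, every node other than $r$ belongs to $\Ns$.

\subsection{Averages and preliminary result}

Let $Z$ be a finite family of locally bounded Borel functions
$[0,\infty)\to\mathbb R$, called signals, and let $H>0$. An \emph{average at time
$t$} is the mean of the values $z(s)$ with respect to a probability measure on
the pairs $(z,s)\in Z\times[t-H,t]$. Let $U(t)$ and $L(t)$ be the supremum and
the infimum of these values, and let $D(t)=U(t)-L(t)$.

\begin{lemma}\label{lem:avg}
Let the signals be the nodes of a tree with root $z_0$, and let $0<\Delta\le H$,
$0<\gamma\le1$, $\varepsilon\ge0$. Suppose that, for all large $t$:
\begin{itemize}
\item[(a)] for each $z\ne z_0$, the value $z(t)$ is within $\varepsilon$ of an
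average at time $t$ that gives weight at least $\gamma$ to the values of the
parent of $z$ on $[t-H,t-\Delta]$;
\item[(b)] for each $s\in[t-\Delta,t]$, the value $z_0(t)$ is within
$\varepsilon$ of an average at time $t$ that gives weight at least $\gamma$ to
$z_0(s)$.
\end{itemize}
Then $\limsup_{t\to\infty}D(t)\le C\varepsilon$, where $C$ depends only on $|Z|$,
$H$, $\Delta$ and $\gamma$. If $\varepsilon=0$, all signals converge to the same
finite limit.
\end{lemma}

\begin{proof}
Fix a large $t$, and let $S$ be the supremum of the signals on $[t-H,t+\Delta]$.
For $t'\in[t,t+\Delta]$, the averages at time $t'$ provided by (a), and by (b)
with $s=t'-\Delta$, give weight at least $\gamma$ to times in $[t-H,t]$. Hence
$z(t')\le\gamma U(t)+(1-\gamma)S+\varepsilon$ for every $z$. This also holds for
$t'\in[t-H,t]$, since $U(t)\le S$. Taking the supremum gives
\begin{equation}\label{growth}
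S\le U(t)+\varepsilon/\gamma .
\end{equation}
Put $q=\lceil |Z|H/\Delta\rceil$. By $q$ applications of \eqref{growth}, all
signals are at most $B:=U(t)+q\varepsilon/\gamma$ on $[t-H,t+q\Delta]$.

The gaps $B-z$ are thus nonnegative there, so discarding part of an average of
gaps can only decrease it. For $t'\in[t,t+q\Delta]$ we obtain
\begin{equation}\label{step}
B-z(t')\ge\gamma\,\bigl(B-z'(s)\bigr)-\varepsilon
\end{equation}
in two situations. By (a), it holds with $z'$ the parent of $z$ and some
$s\in[t'-H,t']$. By (b), it holds with $z=z'=z_0$ and every $s\in[t'-\Delta,t']$.

Start from any signal $z$ at any time $t'\in[t+q\Delta-H,t+q\Delta]$. At most
$|Z|-1$ steps of the first kind lead to the root, at a time no earlier than $t$.
At most $q$ steps of the second kind then lead to $z_0(t)$. With $K=|Z|+q$,
chaining \eqref{step} gives $B-z(t')\ge\gamma^K(B-z_0(t))-K\varepsilon$.
Therefore
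\[
U(t+q\Delta)\le(1-\gamma^K)\,U(t)+\gamma^Kz_0(t)+(K+q/\gamma)\,\varepsilon .
\]
Add the same inequality for the signals $-z$. The terms in $z_0(t)$ cancel, and
\[
D(t+q\Delta)\le(1-\gamma^K)\,D(t)+2(K+q/\gamma)\,\varepsilon .
\]
Since $D$ is locally bounded, iteration proves the first claim with
$C=2(K+q/\gamma)\gamma^{-K}$. If $\varepsilon=0$, then \eqref{growth} shows that
$U$ is eventually nonincreasing, and likewise $L$ is eventually nondecreasing.
As $U-L\to0$, they have a common finite limit.
\end{proof}

\section{Problem Formulation}

The model, assumptions and objectives in this section are those of \cite{APT}.

\subsection{System Model}

The agents are described by
\begin{equation}\label{model}
\dot p_i=v_i,\qquad \dot v_i=F_i(p_i,v_i,u_i),\qquad i\in\N,
\end{equation}
with $p_i,v_i,u_i\in\mathbb R^m$ and $F_i$ locally Lipschitz. Agent $j$ can
transmit to agent $i$ when $(j,i)\in\E$.

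\subsection{Communication Process}

Time-stamped packets may be sent at the instants $kT$, $k=0,1,\dots$, where
$T>0$. Packet $k$ on the edge $(j,i)$ arrives at time $kT+\tau_k^{(j,i)}$. The
delay $\tau_k^{(j,i)}\in[0,\infty]$ is infinite if the packet is lost or not
sent.

\begin{assumption}\label{as:comm}
There are an integer $k^*\ge1$ and a number $h\ge0$ such that each edge $(j,i)$
has an infinite sequence of indices $k_0<k_1<\cdots$ with $k_0\le k^*$,
$k_{l+1}-k_l\le k^*$ and $\tau^{(j,i)}_{k_l}\le h$ for all $l$.
\end{assumption}

Put $h^*=k^*T+h$, and let $k_{ij}(t)=\max\{k:kT+\tau_k^{(j,i)}\le t\}$ be the
newest time stamp that $i$ holds from $j$. Then
\begin{equation}\label{age}
t-h^*<k_{ij}(t)T\le t\qquad\text{for }t\ge h^*.
\end{equation}
Indeed, if $l$ is the last index with $k_lT+h\le t$, then $k_{ij}(t)\ge k_l$ and
$t<k_{l+1}T+h\le k_lT+h^*$. Until the first packet arrives, we set
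$k_{ij}(t)=-1$ and let the agent use any fixed default for the position of $j$.
This choice plays no role below.

\subsection{Problem statement}

A constant velocity $v_d\in\mathbb R^m$ is known to a set $\Ld\subseteq\N$ of
leaders. The other agents are followers. All limits are taken as time tends to
infinity.

\begin{objective}\label{ob1}
For $\Ld\ne\emptyset$: $p_i-p_j\to0$ and $v_i\to v_d$ for all $i,j\in\N$.
\end{objective}

\begin{objective}\label{ob2}
For $\Ld=\emptyset$: there is $v_c\in\mathbb R^m$ such that $p_i-p_j\to0$ and
$v_i\to v_c$ for all $i,j\in\N$.
\end{objective}

Each agent generates a reference velocity $v_{r_i}\in\mathcal C^1$ and passes
$v_{r_i}$ and $\dot v_{r_i}$ to a static or dynamic tracking law $u_i$.

\begin{assumption}\label{as:track}
The tracking law keeps $e_i:=v_i-v_{r_i}$ bounded. If $v_{r_i}$ and
$\dot v_{r_i}$ are bounded, it also ensures that $e_i\to0$.
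\end{assumption}

\section{Synchronization Scheme and Analysis}

The reference velocity proposed in \cite{APT} is
\begin{equation}\label{ref}
v_{r_i}=\eta_i+\bar v_i,
\end{equation}
where $\bar v_i$ estimates the team velocity and $\eta_i$ corrects the position.
We recall the two terms in turn.

\subsection{Desired velocity estimation}

Packet $k$ from agent $j$ carries $p_j(kT)$ and a discrete-time estimate
$\hat v_j(k)$. Leaders use $\hat v_i\equiv\bar v_i\equiv v_d$. A follower averages
its own estimate with the newly received ones and smooths the result:
\begin{align}
\hat v_i(\sigma+1)&=\frac{1}{1+|J_i(\sigma)|}
\Bigl(\hat v_i(\sigma)+\sum_{j\in J_i(\sigma)}\hat v_j\bigl(k_{ij}(\sigma T)\bigr)\Bigr),
\qquad\sigma=0,1,\dots,\label{update}\\
\ddot{\bar v}_i&=-k_i^d\,\dot{\bar v}_i
-k_i^p\bigl(\bar v_i-\hat v_i(\lfloor t/T\rfloor)\bigr).\label{smooth}
\end{align}
Here $J_i(\sigma)=\{j\in\N_i:k_{ij}(\sigma T)>k_{ij}((\sigma-1)T)\}$ and
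$k_i^d,k_i^p>0$. The following statement corresponds to
\cite[Proposition~1]{APT}. It is deduced from Lemma~\ref{lem:avg} in
Appendix~\ref{app}.

\begin{proposition}\label{prop}
Let Assumption~\ref{as:comm} hold and let $\G$ be rooted at $r$, with $r\in\Ld$
if $\Ld\ne\emptyset$. Then there is $v_c\in\mathbb R^m$ such that
$\hat v_i\to v_c$, $\bar v_i\to v_c$ and $\dot{\bar v}_i\to0$ for all $i$. If
$\Ld\neq\emptyset$, then $v_c=v_d$.
\end{proposition}

\subsection{The synchronization terms}

For $i\notin\Ns$, one takes $\eta_i\equiv0$. For $i\in\Ns$, one chooses gains
$k_i^\eta,\lambda_i>0$ and sets
\begin{align}
\dot\eta_i&=-k_i^\eta\eta_i-\lambda_i(p_i-\psi_i),\label{eta}\\
\dot\psi_i&=-\psi_i+\bar v_i+\sum_{j\in\N_i}\frac{a_{ij}}{\kappa_i}
\Bigl[p_j(k_{ij}(t)T)+\bigl(t-k_{ij}(t)T\bigr)\,\hat v_j(k_{ij}(t))\Bigr].\label{psi}
\end{align}
We call the roots of $s^2+k_i^\eta s+\lambda_i$ the \emph{poles} of agent $i$,
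and write $-\mu_i$ for the larger of their real parts. The next lemma shows that
this loop computes an average even when it oscillates. From now on, $O(\delta)$
denotes a quantity of absolute value at most $c\delta$, where $c$ depends only on
the gains.

\begin{lemma}\label{lem:period}
Consider the scalar system
\begin{equation}\label{loop}
\dot x=\eta+d,\qquad \dot\eta=-k^\eta\eta-\lambda(x-y),\qquad
\dot y=-y+w+\tilde d,
\end{equation}
with locally bounded measurable inputs $w,d,\tilde d$. Suppose that
$s^2+k^\eta s+\lambda$ has roots $-\mu\pm\mathrm i\omega$ with $\mu>1$ and
$\omega>0$, and put $P=2\pi/\omega$. There is a continuous function $g$, positive
on $(0,P]$ and depending only on the gains, such that
$e^{-\mu P}+g(P)+\int_0^Pg=1$ and
\begin{equation}\label{period}
x(t)=e^{-\mu P}x(t-P)+g(P)\,y(t-P)+\int_0^Pg(s)\,w(t-s)\,ds+O(\delta)
\end{equation}
whenever $|d|,|\tilde d|\le\delta$ on $[t-P,t]$.
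\end{lemma}

\begin{proof}
The matrix $A=\left(\begin{smallmatrix}0&1\\-\lambda&-k^\eta\end{smallmatrix}\right)$
has the distinct eigenvalues $-\mu\pm\mathrm i\omega$, so $e^{AP}=e^{-\mu P}I$.
Variation of constants for $(x,\eta)$ therefore gives
\begin{equation}\label{voc}
x(t)=e^{-\mu P}x(t-P)+\int_0^Pf(s)\,y(t-s)\,ds+O(\delta),\qquad
f(s)=\frac\lambda\omega\,e^{-\mu s}\sin\omega s .
\end{equation}
Let $g$ solve $g'+g=f$ with $g(0)=0$, that is,
\[
g(s)=\frac\lambda\omega\,e^{-s}\int_0^se^{-(\mu-1)\rho}\sin\omega\rho\,d\rho .
\]
Since $\mu>1$, the negative half-wave of the integrand has smaller area than the
positive half-wave before it. Thus $g>0$ on $(0,P]$. By the equation for $y$,
\[
\frac{d}{ds}\bigl[g(s)\,y(t-s)\bigr]=f(s)\,y(t-s)-g(s)\,(w+\tilde d)(t-s).
\]
Integrating over $[0,P]$ and substituting in \eqref{voc} gives \eqref{period}.
The weights sum to one because \eqref{period} applies to the solution
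$x=y=w\equiv1$, $\eta=d=\tilde d\equiv0$, with $\delta=0$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{main}
Consider the agents \eqref{model} under Assumptions~\ref{as:comm}
and~\ref{as:track}, with the reference velocities \eqref{ref}--\eqref{psi}.
Suppose that
\begin{equation}\label{gain}
\text{for each }i\in\Ns,\quad \mu_i>1\ \text{ or the poles of agent $i$ are real.}
\end{equation}
Then, from any initial conditions:
\begin{itemize}
\item Objective~\ref{ob1} is achieved if $\G$ is rooted at some $r\in\Ld$;
\item Objective~\ref{ob2} is achieved if $\Ld=\emptyset$ and $\G$ is rooted at
some node $r$.
\end{itemize}
In particular, these conclusions hold under the condition $\mu_i>1+2h^*$,
$i\in\Ns$, of \cite[Theorem~2]{APT}.
\end{theorem}

\begin{proof}
We have $\dot p_i=\eta_i+\bar v_i+e_i$ with $e_i$ bounded. Together with
\eqref{eta}--\eqref{psi}, this is a linear delay system with locally bounded
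inputs, so there is no finite escape time.

\emph{Step 1: the moving frame.} Take $v_c$ from Proposition~\ref{prop}. Put
$x_i=p_i-v_ct$ and, for $i\in\Ns$, $y_i=\psi_i-v_ct$. For $i\in\Ns$, the triple
$(x_i,\eta_i,y_i)$ satisfies \eqref{loop} for $t\ge h^*$, with inputs
\begin{gather*}
w_i(t)=\sum_{j\in\N_i}\frac{a_{ij}}{\kappa_i}\,x_j(k_{ij}(t)T),\qquad
d_i=e_i+\bar v_i-v_c,\\
\tilde d_i(t)=\bar v_i(t)-v_c+\sum_{j\in\N_i}\frac{a_{ij}}{\kappa_i}
\bigl(t-k_{ij}(t)T\bigr)\bigl(\hat v_j(k_{ij}(t))-v_c\bigr).
\end{gather*}
If $r\notin\Ns$, we simply have $\dot x_r=d_r$, with $d_r$ given by the same
formula. Proposition~\ref{prop} and \eqref{age} imply $d_i-e_i\to0$ and
$\tilde d_i\to0$. Hence, for any
\[
\delta>E:=\max_{i\in\N}\,\limsup_{t\to\infty}|e_i(t)|,
\]
all $|d_i|$ and $|\tilde d_i|$ are eventually at most $\delta$. In Steps 2 and 3
we fix such a $\delta$, take $t$ large, and work with one coordinate of
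$\mathbb R^m$.

\emph{Step 2: a tree of signals.} If agent $i\in\Ns$ has real poles
$-\alpha_i,-\beta_i$, put $\xi_i=x_i+\eta_i/\alpha_i$, as in \cite{APTcont}.
Since $\alpha_i+\beta_i=k_i^\eta$ and $\alpha_i\beta_i=\lambda_i$, we have
$\alpha_i,\beta_i>0$ and
\begin{equation}\label{cascade}
\dot\xi_i=\beta_i(y_i-\xi_i)+d_i,\qquad \dot x_i=\alpha_i(\xi_i-x_i)+d_i .
\end{equation}
Give such an agent the chain $y_i\to\xi_i\to x_i$, with arrows from parent to
child. Give an agent with nonreal poles the chain $y_i\to x_i$, and let $P_i$ and
$g_i$ be as in Lemma~\ref{lem:period}, which applies by \eqref{gain}. If
$r\notin\Ns$, give it the single signal $x_r$. Finally, fix a spanning tree of
$\G$ rooted at $r$ and add the arrow $x_{\pi(i)}\to y_i$ for each $i\ne r$. The
result is a tree $Z$. Its root is $y_r$ if $r\in\Ns$, and $x_r$ otherwise.

\emph{Step 3: every signal is nearly an average.} Let $\Delta$ be the minimum of
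$1$ and the periods $P_i$. Let $H$ be $h^*$ plus the maximum of $2$ and the
periods $P_i$. The equations \eqref{cascade} and the equation for $y_i$ all have
the form $\dot z=b(\zeta-z)+O(\delta)$ with $b>0$. For $0\le\theta\le2$, this
gives
\begin{equation}\label{first}
z(t)=e^{-b\theta}z(t-\theta)+\int_0^\theta be^{-bs}\,\zeta(t-s)\,ds+O(\delta),
\end{equation}
where the weights again sum to one. By \eqref{age}, $w_i(t-s)$ is a convex
combination of values of the $x_j$ on $[t-s-h^*,t-s]$. Up to $O(\delta)$, the
right-hand sides of \eqref{period} and \eqref{first} are therefore averages at
time $t$. We check the weights required by Lemma~\ref{lem:avg}.
\begin{itemize}
\item For $x_i$ with nonreal poles, \eqref{period} gives weight $g_i(P_i)>0$ to
the parent value $y_i(t-P_i)$.
\item For every other signal except the root, use \eqref{first} with $\theta=2$.
The part $1\le s\le2$ of the integral gives weight $e^{-b}-e^{-2b}$ to values of
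the parent on $[t-H,t-1]$. When $z=y_i$, this weight is multiplied by
$a_{i\pi(i)}/\kappa_i$.
\item For the root, let $0\le\theta\le\Delta$. If the root is $y_r$, then
\eqref{first} gives weight at least $e^{-1}$ to $y_r(t-\theta)$. If it is $x_r$,
then $x_r(t)=x_r(t-\theta)+O(\delta)$.
\end{itemize}
So Lemma~\ref{lem:avg} applies with $\varepsilon=O(\delta)$, and with
$H,\Delta,\gamma$ independent of $\delta$. In the chosen coordinate, the
differences $p_i-p_j=x_i-x_j$ and $p_i-\psi_i=x_i-y_i$ are at most $D$ in absolute
value. Letting $\delta\downarrow E$ and collecting the coordinates, we find a
constant $C'$ such that
\begin{equation}\label{final}
\limsup_{t\to\infty}|p_i-p_j|\le C'E\quad(i,j\in\N),\qquad
\limsup_{t\to\infty}|p_i-\psi_i|\le C'E\quad(i\in\Ns).
\end{equation}

\emph{Step 4: closing the tracking loop.} Since $E<\infty$, \eqref{final} shows
that $p_i-\psi_i$ is bounded. By the stable equation \eqref{eta}, so are $\eta_i$
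and $\dot\eta_i$. By Proposition~\ref{prop}, so are $v_{r_i}$ and $\dot v_{r_i}$,
for every $i\in\N$. Assumption~\ref{as:track} now gives $E=0$. Hence
\eqref{final} yields $p_i-p_j\to0$ and $p_i-\psi_i\to0$. Then $\eta_i\to0$ by
\eqref{eta}, and $v_i=\eta_i+\bar v_i+e_i\to v_c$, which equals $v_d$ when there
are leaders.
\end{proof}

Condition \eqref{gain} says that $k_i^\eta>2$ or $(k_i^\eta)^2\ge4\lambda_i$. An
agent can thus choose its gains with no knowledge of the graph or of $h^*$,
although the constant $C'$ depends on both.

\begin{remark}\label{rem:gain}
The proof in the arXiv version of \cite{APT} studies, in its equations
(20)--(22), the system
\[
\dot\eta_i=-k_i^\eta\eta_i-\lambda_i\tilde p_i,\qquad
\dot{\tilde p}_i=\eta_i+\tilde\psi_i+\varepsilon_i,\qquad
\dot{\tilde\psi}_i=-\tilde\psi_i-\varepsilon_i+\phi_i .
\]
From its estimate (26) it obtains the gain $1/\mu_i$ from $\phi_i$ to $\eta_i$.
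However, for $\varepsilon_i=0$ and constant $\phi_i$, the equilibrium has
$\eta_i=-\phi_i$. This gain is therefore at least $1$ for every choice of
$k_i^\eta$ and $\lambda_i$, and the estimate fails when $\mu_i>1$.
Theorem~\ref{main} shows that the statement of \cite[Theorem~2]{APT} is
nevertheless correct. We have not examined the proof in the journal version.
\end{remark}

\section{Application to Euler-Lagrange systems}

The example treated in \cite{APT} inherits the weaker gain condition. Let
\[
M_i(p_i)\dot v_i+C_i(p_i,v_i)v_i+G_i(p_i)=u_i,
\]
where $M_i$ is symmetric, bounded and uniformly positive definite,
$\dot M_i-2C_i$ is skew-symmetric, and $\|C_i(p,v)\|\le c_i|v|$. Assume that
$M_i(p)b+C_i(p,v)a+G_i(p)=Y_i(p,v,a,b)\Theta_i$, where $\Theta_i$ is an unknown
constant vector and the known regressor $Y_i$ is bounded, uniformly in $p$, for
bounded $v,a,b$. The adaptive law of Slotine and Li \cite{SL} is
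\begin{equation}\label{SLlaw}
u_i=Y_i\hat\Theta_i-k_i^ee_i,\qquad \dot{\hat\Theta}_i=-\Pi_iY_i^\top e_i,
\end{equation}
with $Y_i=Y_i(p_i,v_i,v_{r_i},\dot v_{r_i})$, $k_i^e>0$, and $\Pi_i$ symmetric
positive definite.

\begin{corollary}
For these agents, controlled by \eqref{SLlaw} and \eqref{ref}--\eqref{psi}, the
two conclusions of Theorem~\ref{main} hold under Assumption~\ref{as:comm} and
condition \eqref{gain}.
\end{corollary}

\begin{proof}
We recall the standard verification of Assumption~\ref{as:track}. With
$\tilde\Theta_i=\hat\Theta_i-\Theta_i$, we have
$M_i\dot e_i+C_ie_i+k_i^ee_i=Y_i\tilde\Theta_i$. The function
$e_i^\top M_ie_i+\tilde\Theta_i^\top\Pi_i^{-1}\tilde\Theta_i$ has derivative
$-2k_i^e|e_i|^2$. So $e_i$ and $\tilde\Theta_i$ are bounded, and $e_i$ is square
integrable. If $v_{r_i}$ and $\dot v_{r_i}$ are bounded, then $\dot e_i$ is
bounded as well, and hence $e_i\to0$.
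\end{proof}

\section{Conclusion}

The synchronization theorem of \cite{APT} follows from one averaging lemma,
applied first to the velocity estimates and then to the positions. Real poles
produce averages through a cascade of first-order filters. Nonreal poles with
$\mu_i>1$ produce them over one period of oscillation. The bound on the blackouts
enters the constants of the averaging argument, but it does not restrict the
gains. We do not claim that condition \eqref{gain} is necessary.

\appendix

\section{Proof of Proposition~\ref{prop}}\label{app}

Work with one coordinate, and let $\ell=\lceil h^*/T\rceil$. We apply
Lemma~\ref{lem:avg} to the signals $z_i(t)=\hat v_i(\lfloor t/T\rfloor)$, with
\[
\Delta=T,\qquad H=(2\ell+1)T,\qquad\gamma=n^{-\ell},\qquad\varepsilon=0 .
\]
Take a spanning tree of $\G$ rooted at $r$, and reattach every leader other than
$r$ directly to $r$. Such a leader satisfies (a), since $z_i(t)=v_d=z_r(t-T)$.

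Let $t$ be large, let $\sigma=\lfloor t/T\rfloor$, and let $i\ne r$ be a follower.
Apply \eqref{update} $\ell$ times, each time substituting only for the agent's
own estimate. This writes $z_i(t)=\hat v_i(\sigma)$ as a convex combination of
$\hat v_i(\sigma-\ell)$ and the values
\[
\hat v_j(k_{ij}(\rho T)),\qquad \sigma-\ell\le\rho\le\sigma-1,\quad j\in J_i(\rho).
\]
Each has weight at least $n^{-\ell}$ and, by \eqref{age}, is a signal value at a
time in $[t-H,t-T]$. For every $j\in\N_i$, \eqref{age} also gives
\[
k_{ij}((\sigma-1)T)>\sigma-1-\ell\ge k_{ij}((\sigma-1-\ell)T),
\]
so $j\in J_i(\rho)$ for one of these $\rho$. In particular, the parent of $i$
occurs in the combination, which proves (a).

For (b), let $s\in[t-T,t]$. If $r$ is a leader or $\lfloor s/T\rfloor=\sigma$,
then $z_r(t)=z_r(s)$. Otherwise $z_r(s)=\hat v_r(\sigma-1)$, and one application
of \eqref{update} writes $z_r(t)$ as an average at time $t$ in which this value
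has weight at least $1/n$.

By Lemma~\ref{lem:avg}, all $\hat v_i$ converge to a common limit $v_c$. If there
is a leader, its estimate is constant, so $v_c=v_d$. For a follower,
\eqref{smooth} is an asymptotically stable linear equation for $\bar v_i-v_c$
whose input tends to zero. Hence $\bar v_i\to v_c$ and $\dot{\bar v}_i\to0$.
\qed

\end{document}
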